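# Influence Closures and Deterministic Equilibria in Graphical Multi-Agent Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical multi-agent MDP, one agent can affect another through its transitions or through its rewards. When rewards are additive, the second kind of dependency looks harmless. We ask exactly when a reward edge can do the work of a transition edge. The answer is a closure of the dependency graph, in which a reward edge becomes active once it closes a cycle of transition edges and previously activated edges. For every graph and every choice of reward weights, we show that this closure gives the worst-case minimal domains of equilibrium policies. Each of its strongly connected classes can be made to play any stochastic game compatible with its weights, and deterministic equilibria are guaranteed if and only if every class is a team. For additive, positively correlated rewards, a graph guarantees deterministic equilibria for all weights exactly when each of its cycles has at least two reward edges.

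## 1. Introduction

Graphical models describe large multi-agent MDPs by recording only who affects whom. Dolgov and Durfee [4] introduced such a model with two kinds of directed edges: solid edges for effects on transitions, and dashed edges for effects on rewards. They argued that a self-interested agent must in general watch all of its ancestors, and that cycles can destroy deterministic equilibria. They then considered additive, positively correlated rewards. From two cases with two agents, they concluded that dashed edges can then be ignored, and that deterministic equilibria exist when there are no solid cycles. They also suggested that these results extend to arbitrary graphs.

We ask which dashed edges can really be ignored. An agent that both affects and cares about another has a reason to react to it. That reaction is a new channel of influence, which may give further agents a reason to react. We show that the closure of this process determines exactly what the agents must observe, which games they can end up playing, and whether they need to randomize. In particular, the conclusion of [4] needs correction even for two fully observing agents.

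The closest work on observations concerns influence diagrams. Koller and Milch [9] decompose games by strategic relevance, and Milch and Koller [11] identify observations that can be safely removed. Our upper bound (Proposition 1) follows their approach. Van Merwijk, Carey and Everitt [14] give a complete criterion for the value of information in soluble single-agent diagrams, using decisions that are forced to pass information on. Syed and Bai [13] find the agents on which a value function depends, in cooperative problems with a given observation graph. Exact conditions on sharing rules that guarantee pure equilibria or convergence are known for some static games [7, 8]. In our setting, by contrast, the graph of strategic interactions is itself produced by the agents' incentives.

Our main contribution is the converse to the upper bound, which holds for every graph and every weight matrix. It draws on two older ideas. One is the Samaritan's dilemma [2, 10], in which a beneficiary exploits an altruist's reaction. The other is the use of fines to force truthful reports one at a time, as in implementation theory [1]. Here there is no central mechanism to check the reports, so the audits must travel through the same agents whose honesty is in question.

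## 2. Preliminaries

We first fix the solution concept, and then give one model that covers all the settings of [4].

### 2.1. Stochastic Games

All state and action sets are finite. Each agent maximizes its expected discounted reward, with an arbitrary fixed discount factor $\gamma\in(0,1)$. A policy maps histories of joint states and actions to distributions over the agent's actions. It is *stationary* if it depends only on the current joint state. An *equilibrium* is a profile in which every policy is a best response after every history, from every initial state. This is the multi-agent form of the uniform optimality used in [4].

We use two standard facts:

- An MDP has a uniformly optimal stationary deterministic policy, computable in polynomial time. A stationary policy is optimal iff no one-step deviation improves it [12].
- Every discounted stochastic game has a stationary equilibrium, possibly randomized [5].

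### 2.2. Graphical Multi-Agent MDPs with Shared Rewards

**Definition 1.** A *structure* on a set $\mathcal M$ of $n$ agents consists of a directed graph $D$ of solid edges, a finite set of *reward terms* $e$ with nonempty *scopes* $T_e\subseteq\mathcal M$, and a real *weight matrix* $W=(w_{me})$.

An *instance* of the structure specifies state sets $\mathcal S_m$, action sets $\mathcal A_m$, transition functions $P_m$, and functions $r_e:\mathcal S_{T_e}\to\mathbb R$. Next states are drawn independently. The function $P_m$ depends only on the state and action of $m$ and on the states of its parents in $D$. The reward of $m$ is
$$R_m=\sum_e w_{me}\,r_e. \tag{1}$$

Each setting of [4] has one term per agent:

- **Own welfare:** $T_m$ consists of $m$ and its reward-related parents, and $W$ is the identity.
- **Social welfare:** the scopes are the same, and all weights are 1.
- **Correlated additive rewards:** $T_m=\{m\}$, $w_{mm}=1$, and $W\ge0$. For $k\ne m$, there is a dashed edge from $k$ to $m$ iff $w_{mk}>0$, and we then say that $m$ *cares about* $k$.

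We omit the additive constants allowed in [4], since they do not affect incentives.

### 2.3. Two Examples

**Observation 1.** *Take a solid edge $1\to2$, with $R_1=r_1+\alpha r_2$ and $R_2=r_2$. For every $\alpha>0$, some instance has no stationary deterministic equilibrium.*

**Proof:** We quote rewards in present value. At time 0, each agent picks a bit and stores it in its state. At time 2 the bits are forgotten, and agent 2 is either *needy* or *comfortable*. It is needy with probability $3/4$ if the bits differed and $1/4$ if they agreed. Agent 1 may then help, which gives $r_1=-2\alpha$. Finally, $r_2$ pays 2 if agent 2 is comfortable, 3 if it is needy and was helped, and 0 otherwise.

In equilibrium, agent 1 helps exactly when agent 2 is needy. The payoffs are then $(\alpha,3)$ in the needy case and $(2\alpha,2)$ in the comfortable case. So agent 1 wants the bits to agree, and agent 2 wants them to differ. ■

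This is the graph of Figure 1c in [4]. The argument there treats the value of $r_1$ as independent of agent 2's policy, which presumes that agent 1 does not look at agent 2.

With three agents, forbidding such observations does not help. Take the solid chain $1\to2\to3$, with $R_1=r_1+r_2$, $R_2=r_2+r_3$ and $R_3=r_3$. Agents 1 and 2 pick signs $x_1,x_2$, whose product is passed down the chain. Let $r_1,r_2,r_3$ pay $0$, $x_1x_2$ and $-2x_1x_2$ in present value. Then agents 1 and 2 are playing matching pennies.

## 3. Properties of the Influence Closure

**Definition 2.** The *influence closure* $\preceq$ of a structure is the smallest reflexive, transitive relation on $\mathcal M$ such that:

1. if $k\to m$ is a solid edge, then $k\preceq m$;
2. if $w_{me}\ne0$ and $m\preceq u$ for some $u\in T_e$, then $v\preceq m$ for all $v\in T_e$.

Let $\mathcal X_m=\{k:k\preceq m\}$. Agents $k$ and $m$ are in the same *class* if $k\preceq m\preceq k$. For a class $K$, let $E_K$ be the set of terms whose scopes meet $K$, and let $W_K$ be the submatrix of $W$ with rows $K$ and columns $E_K$. The class is a *team* if the nonzero rows of $W_K$ are positive multiples of one another. An agent is *indifferent* if its row of $W_K$ is zero, which never happens in the settings of [4].

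The closure can be built one edge at a time, starting from $D$. Suppose that $w_{me}\neq0$ and $u,v\in T_e$, and that the current graph has a path from $m$ to $u$ (possibly of length zero) but none from $v$ to $m$. Then add the edge $v\to m$. After $J<n^2$ additions, the process stops at a graph $D^*$ whose reachability relation is $\preceq$.

We call the added edges *activated*. We write the $j$th one as $b_j=(v_j\to m_j)$, and keep its witnesses $e_j$, $u_j$ and a simple path $Q_j$ from $m_j$ to $u_j$. **The path $Q_j$ uses only solid edges and $b_1,\dots,b_{j-1}$.**

**Proposition 1.** *Every instance has a stationary equilibrium in which the policy of each agent $m$ depends only on the states of $\mathcal X_m$. If every class is a team, this equilibrium can be chosen deterministic.*

**Proof:** Process the classes in an order that extends $\preceq$. The members of a class $K$ share one set $\mathcal X=\mathcal X_m$. It contains the solid parents of each of its members, and $\mathcal X_k\subseteq\mathcal X$ for all $k\in\mathcal X$. For $m\in K$, let
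$$R'_m=\sum_{e\in E_K}w_{me}r_e .$$
By rule 2, $R'_m$ depends only on the states of $\mathcal X$.

Fix the policies already chosen for $\mathcal X\setminus K$. This leaves a stochastic game on $\mathcal S_{\mathcal X}$ with players $K$ and rewards $R'_m$. Assign to $K$ a stationary equilibrium of this game. If $K$ is a team, the $R'_m$ are nonnegative multiples of one function, and we use a deterministic optimal policy of the MDP with that reward and the joint actions of $K$.

Now fix all policies except that of $m\in K$. The set $N=\{k:m\not\preceq k\}$ is closed under taking predecessors in $\preceq$. The law of its trajectory therefore does not depend on the policy of $m$. If $w_{me}\ne0$ and $e\notin E_K$, then $T_e\subseteq N$, because any $u\in T_e$ with $m\preceq u$ would lie in $K$ by rule 2. Hence $m$ cannot affect the value of $R_m-R'_m$.

Both $R'_m$ and the transitions of $\mathcal X$ depend only on the states of $\mathcal X$ and the action of $m$. The Bellman optimality equations that $m$'s policy satisfies on $\mathcal S_{\mathcal X}$ thus also hold on the full state space. So this policy is a best response. ■

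## 4. Simulating Transition Edges

For the converse, we show that an activated edge can carry information as reliably as a solid one. The transition function of $m_j$ cannot read the state of $v_j$, so $m_j$ must be induced to copy it voluntarily.

### 4.1. Protocols

In a *protocol*, each agent has a memory $y_m$, a move $x_m$, and a buffer $z_m$ holding a word. All three range over finite sets. The protocol runs in identical rounds. At step 0 of a round, all agents choose their moves. Steps $1,\dots,L$ execute a fixed list of instructions of three kinds:

- **Compute** at $m$: replace $(y_m,z_m)$ by a possibly random function of $(y_m,x_m,z_m)$.
- **Send** along an edge $v\to m$ of $D^*$: set $z_m:=z_v$.
- **Pay** into a term $e$ at an agent $u\in T_e$: the value of $r_e$ at this step is a given function of $(y_u,x_u,z_u)$.

Only the memories persist between rounds.

### 4.2. Audits

We now turn a protocol into an instance of the given structure. The state of $m$ is $(t,y_m,x_m,z_m,c_m)$, where $t$ is a clock counting modulo $H$ and $c_m$ is a *record*. An action is a pair consisting of a move and a word.

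A round of the instance consists of step 0, the $L$ instructions, *audits* of $b_J,b_{J-1},\dots,b_1$ in that order, and a final step. The final step resets all moves, buffers and records to fixed blank values. A joint state is *clean* if all clocks are 0 and these three components are blank. Each audit will take at most $n+1$ steps, so $H\le L+2+J(n+1)$.

**Words.** Let $\ell$ be the least positive integer such that $2^\ell$ is at least $2H\ell+1$ and at least the number of words in the protocol. Buffers range over $\{0,1\}^\ell$. On strings that the protocol does not use, computations do nothing and payments are zero.

**Sends.** A send along a solid edge is performed by the receiver's transition function. In a send along an activated edge $v\to m$, the buffer $z_m$ is set to the word in $m$'s action. This send is *honest* if that word equals $z_v$, and is a *lie* otherwise. Apart from these sends and the moves at step 0, actions have no effect.

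**Records.** At the end of each step $t$ other than the final one, each agent independently keeps its record with probability $1/2$. Otherwise the record becomes $(t,p,\beta)$, where $p$ is uniform in $\{1,\dots,\ell\}$ and $\beta$ is bit $p$ of the agent's updated buffer. This is done by the transition function, so records are always accurate. A record fits in a buffer, which allows audits to be audited without any growth in the state.

**The audit of $b_j$.** First, the record of $m_j$ is copied into its buffer. Next, this word is sent along $Q_j$ to $u_j$. Last, there is one checking step. Suppose that the buffer of $u_j$ encodes $(s,p,\beta)$, the record of $v_j$ is $(s,p,1-\beta)$, and step $s$ is a send along $b_j$. Then the checking step imposes a *fine of level $j$ for step $s$*:
$$r_{e_j}=-F_j/w_{m_je_j}.$$
This is allowed because $u_j,v_j\in T_{e_j}$. It costs $m_j$ exactly $F_j$, though other agents may gain or lose from it.

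Payments and fines are timed by the clocks of $u$ and $u_j$, respectively, and there are no other rewards. Let $G$ bound the absolute effect of any payment on any agent's reward. Let $\kappa$ be the largest ratio between the absolute values of two nonzero weights, and put $\eta=\ell^{-2}4^{-H}$. For $j=J,\dots,1$, define
$$\Lambda_j=\frac{G+\kappa\sum_{h>j}F_h}{1-\gamma},\qquad F_j=\frac{2\Lambda_j+1}{\eta\,\gamma^H}. \tag{2}$$

The local state and action sets have size polynomial in $n$, $L$ and the sizes of the protocol's sets. For rational data, the fines have polynomial bit length.

**Proposition 2.** *Consider the histories of this instance that start in a clean state, including those that contain deviations.*

*(a) In every equilibrium, every send is honest with probability one after every such history.*

*(b) If all policies are honest after every such history, then a single lie strictly lowers the liar's payoff.*

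**Proof:** We prove (a) for sends along $b_j$ by induction on $j$. Assume it for $b_1,\dots,b_{j-1}$. Fix a history whose next step $t$ is a send along $b_j$, and compare two continuations for $m_j$:

- *Lying:* take a given dishonest action now, then follow the equilibrium policy.
- *Honesty:* be honest in this and all later sends along $b_j$, and otherwise follow the equilibrium policy.

In both, all future sends along $b_1,\dots,b_{j-1}$ are honest. The present send belongs to the protocol or to the audit of some $b_h$ with $h>j$. So this round's audits of $b_j,\dots,b_1$ have not yet begun. It follows that every future audit of a level $h\le j$ delivers the true record of $m_h$. Such an audit imposes a fine for step $s$ only if that step was a lie.

We split the continuation payoff of $m_j$ into three parts.

*Fines of level at most $j$ for earlier steps of this round.* Such a fine occurs exactly when the two conflicting records are present now and survive until they are used. Survival depends only on the coin tosses. This part therefore has the same expected value $C$ in both continuations.

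*Fines of level at most $j$ for the present send or later sends.* Under honesty there are none. Under lying they all have level $j$, so each one hurts $m_j$. After the present lie, the buffers of $m_j$ and $v_j$ differ in some position $p$. With probability at least
$$(2\ell)^{-2}\,4^{-(H-1)}=\eta,$$
both agents record position $p$ at step $t$ and keep these records until they are used. A fine then follows within $H$ steps. So this part is at most $-\eta\gamma^HF_j$ under lying.

*Payments, and fines of level above $j$.* At most one occurs per step. In either continuation, this part has absolute value at most $\Lambda_j$.

Thus honesty yields at least $C-\Lambda_j$. By (2), lying yields at most
$$C+\Lambda_j-\eta\gamma^HF_j=C-\Lambda_j-1 .$$
A best response therefore gives every dishonest action probability zero, which proves (a). Under the hypothesis of (b), the same comparison applies to each $j$ directly. ■

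The order of activation is what makes this work. A lie along $b_j$ can be concealed only by lying along an earlier edge, and that always costs more.

## 5. Minimal Domains

The *domain* of a stationary policy is the set of agents $k$ such that, at some joint state, changing only the state of $k$ changes the action distribution. Proposition 1 shows that the domains $\mathcal X_m$ suffice. We now show that they can all be necessary at once.

**Proposition 3.** *Every structure has an instance, with local state and action sets of size polynomial in $n$, with the following property. In every stationary equilibrium, the domain of every non-indifferent agent $m$ contains $\mathcal X_m$.*

**Proof:** Moves and words are bits. The memory of each agent $k$ consists of a bit $\sigma_k$ that never changes and an accumulator bit.

For each non-indifferent $m$, in class $K$, choose $e\in E_K$ with $w_{me}\ne0$ and an agent $u\in T_e\cap K$. Every $k\in\mathcal X_m$ has a path to $u$ in $D^*$. The protocol contains the following block for $m$:

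1. Clear the accumulator of $u$.
2. For each $k\in\mathcal X_m$, load $\sigma_k$ into $k$'s buffer, send it along a path to $u$, and add it to the accumulator modulo 2.
3. Do the same with the move $x_m$.
4. Pay $\operatorname{sign}(w_{me})$ into $e$ if the accumulator is 0, and pay nothing otherwise.
5. Clear the accumulator.

There are $O(n^3)$ instructions in total, so the instance of Section 4 has the stated size.

By Proposition 2, all sends in an equilibrium are honest whatever the moves are, and no fines occur. The move $x_m$ then affects only the payment in $m$'s own block. It does not affect the next clean state. Hence, in a stationary equilibrium, agent $m$ plays
$$x_m=\bigoplus_{k\in\mathcal X_m}\sigma_k$$
at every clean state. Flipping any one of these bits changes its action. ■

For own welfare, $\preceq$ is reachability along solid and dashed edges together. For social welfare, the classes are the connected components. So Propositions 1 and 3 give the two domain results of [4] as worst-case statements, without the assumptions on minimal domains made there.

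For correlated additive rewards, domains behave quite differently. Place the agents $1,\dots,n$ on a line, with solid edges from each odd agent to its neighbors. Let each odd $m$ care about $m-2$ and each even $m$ care about $m+2$, where these exist. No edge is activated, so every $\mathcal X_m$ has at most three members.

Now let agent 1 also care about agent 2, which puts them in one class. Suppose that $1,\dots,p$ are in one class. If $p+1$ is odd, then $p+1\to p\preceq p-1$, and rule 2 gives $p-1\preceq p+1$. If $p+1$ is even, then $p-1\preceq p\to p+1$, and rule 2 gives $p+1\preceq p-1$. In both cases $p+1$ joins the class. One extra dashed edge has enlarged every $\mathcal X_m$ to all $n$ agents.

Such cascades can carry out arbitrary computations.

**Proposition 4.** *Deciding whether $k\in\mathcal X_m$ is P-complete, even for correlated additive rewards and acyclic $D$.*

**Proof:** Section 3 gives a polynomial algorithm. For hardness, we reduce from the monotone circuit value problem, which is P-complete under log-space reductions [6].

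Create an agent $0$. For each gate or input $g$, create agents $g$ and $g'$ with a solid edge $g'\to g$, and let $g'$ care about $0$. In addition:

- If $g$ is a true input, add $g\to0$.
- If $g=g_1\vee g_2$, add $0\to g$, and let $g_1$ and $g_2$ care about $g$.
- If $g=g_1\wedge g_2$, add $g_1'\to g$, and let $g_2$ care about $g$.

The solid edges are acyclic. We claim that $g\preceq0$ iff $g$ is true.

Note that $g\preceq 0$ implies $g'\preceq0$, and hence $0\preceq g'$. We treat true gates by induction. For an OR gate with true input $g_i$, we have $g_i\preceq0\preceq g$, so $g\preceq g_i\preceq0$. For a true AND gate, we have $g_2\preceq0\preceq g_1'\preceq g$, so $g\preceq g_2\preceq0$.

Conversely, let $U$ consist of $0$ and both agents of every true gate or input. Add to $D$ all edges within $U$. In this graph every false $g$ is a sink, and its partner $g'$ has no incoming edges and points only to false gates.

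Reachability in this graph satisfies rule 2. Indeed, no agent outside $U$ reaches an agent that it cares about. An agent in $U$ cares about an agent $g\notin U$ only if $g=g_1\wedge g_2$ with $g_1$ false. In that case the only parents of $g$ are $g'$ and $g_1'$, which have no incoming edges, so $g$ is not reachable from $U$. This reachability relation therefore contains $\preceq$, and no false $g$ satisfies $g\preceq0$. ■

Unless $\mathrm{NL}=\mathrm{P}$, then, no log-space construction can turn these domains into the ancestor sets of a graph.

## 6. Equilibria

### 6.1. The Games That a Class Can Play

In Proposition 1, a class $K$ plays a game whose reward vectors lie in the column space of $W_K$. This is the only restriction on that game, however sparse or one-sided the solid edges are.

**Proposition 5.** *For every class $K$ there is an integer $H$, depending only on $K$ and the structure, with the following property. Let $\Gamma$ be any stochastic game with players $K$, states $\omega\in\Omega$, joint moves $x$, discount factor $\gamma^H$, and rewards*
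$$\sum_{e\in E_K}w_{me}f_e(\omega,x),$$
*where the $f_e$ are arbitrary. Then there is an instance whose clean states correspond to $\Omega$, and whose stationary equilibria, restricted to the moves at clean states, are exactly the stationary equilibria of $\Gamma$. For a fixed structure and rational data, it can be built in polynomial time.*

**Proof:** One member of $K$, the leader, stores $\omega$ in its memory. All other memories are trivial, and agents outside $K$ have a single move. Fix a closed walk in $D^*$ that starts at the leader and visits all of $K$.

In each round, the leader writes $\omega$ into a word. The word is sent around the walk, and each member writes its move into it. The word is then sent around again, so that every member holds $(\omega,x)$. For each $e\in E_K$, one agent of $T_e\cap K$ pays $\gamma^{-t}f_e(\omega,x)$ into $e$, where $t$ is the number of that step. Finally, the leader draws the next state of $\Gamma$.

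Apply Section 4 to this protocol. The round length $H$ does not depend on $\Gamma$ or $\gamma$. When sends are honest, one round reproduces one stage of $\Gamma$, with the same discounted rewards.

Take a stationary equilibrium of the instance. By Proposition 2(a), sends remain honest if an agent changes only its moves. A profitable deviation in $\Gamma$ would thus be profitable in the instance. So the moves form an equilibrium of $\Gamma$.

Conversely, take a stationary equilibrium of $\Gamma$. Let $\mathcal S'$ be the set of states reachable from clean states under arbitrary actions. On $\mathcal S'$, use the given moves and send honestly. No one-step deviation is profitable there: this holds for moves by assumption and for sends by Proposition 2(b), and other actions have no effect.

Play never leaves $\mathcal S'$. To define the policies elsewhere, make the states of $\mathcal S'$ absorbing, with the values just obtained, and take a stationary equilibrium of the resulting game. The combined profile has no profitable one-step deviation at any state. ■

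### 6.2. Existence of Deterministic Equilibria

**Proposition 6.** *For every structure, the following are equivalent:*

*(a) Every class is a team.*

*(b) Every instance has a stationary deterministic equilibrium.*

*(c) Every instance has a deterministic equilibrium, possibly history-dependent.*

**Proof:** Proposition 1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails for a class $K$. Then two members $m,k$ have nonzero rows of $W_K$ that are not positive multiples of each other. These rows are either linearly independent or negative multiples of each other. In both cases there is a vector $\xi$ with
$$(W_K\xi)_m>0>(W_K\xi)_k .$$

Let $\Gamma$ have an initial state, followed by an absorbing state with zero rewards. In the initial state, $m$ and $k$ choose signs and $f_e=\xi_e x_mx_k$. All other players have one move.

Consider any equilibrium of the instance built in Proposition 5, starting from the corresponding clean state. By Proposition 2(a), the payoffs that follow any first moves are exactly those of $\Gamma$. Agent $m$ strictly prefers the signs to agree, and agent $k$ strictly prefers them to differ. So the equilibrium is not deterministic, and (c) fails. ■

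The same condition governs computation. Fix a structure with nonnegative rational weights, and a rational $\gamma$. If every class is a team, Proposition 1 finds an equilibrium by solving at most $n$ MDPs of polynomial size. Otherwise some $W_K$ has two linearly independent rows, and Proposition 5 with a single state embeds an arbitrary bimatrix game. Computing even the equilibrium move probabilities at one state is then PPAD-hard, since finding a Nash equilibrium of a bimatrix game is [3].

### 6.3. Correlated Additive Rewards

We can now settle the setting that prompted our question. A solid edge and a dashed edge with the same endpoints count as distinct edges.

**Proposition 7.** *Consider correlated additive rewards.*

*(a) Deterministic equilibria are guaranteed iff there are numbers $\lambda_m>0$ such that $w_{mk}=\lambda_k/\lambda_m$ whenever $k$ and $m$ are in the same class.*

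*(b) If every directed cycle of the dependency graph has at least two dashed edges, the guarantee holds for all weights, and $\mathcal X_m$ consists of $m$ and its solid ancestors. Otherwise, the guarantee fails for almost all positive weights on the dashed edges.*

**Proof:** The matrix $W_K$ is square with unit diagonal. Its rows are positive multiples of a single vector $\lambda$ iff $\lambda>0$ and $w_{mk}=\lambda_k/\lambda_m$. So (a) follows from Proposition 6.

Suppose that every cycle has at least two dashed edges. Then solid reachability is a partial order. It also satisfies rule 2, since a solid path from $m$ to another agent that $m$ cares about would close a cycle with one dashed edge. It therefore equals $\preceq$, and all classes are singletons.

Conversely, a cycle with at most one dashed edge lies within one class. For two of its agents, (a) requires $w_{mk}w_{km}=1$. This is either impossible or holds only on a set of measure zero. ■

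For two agents with a solid edge $1\to2$ and $w_{12}>0$, the guarantee holds only when $w_{12}w_{21}=1$, that is, when they have the same objective up to scale. In every other case $W$ is invertible. By Proposition 5, with $\gamma$ chosen to match the discount factor, the pair can then simulate every two-player discounted stochastic game. This is so however little the superior cares about the subordinate.

## 7. Conclusions

We have determined when reward dependencies in a graphical multi-agent MDP act as transition dependencies. Reward terms that an agent cannot reach in the influence closure can be dropped from its problem, while activated edges can carry arbitrary information. This gives exact worst-case policy domains, a description of the games each class can play, and a necessary and sufficient condition for deterministic equilibria. Positive correlation between rewards does not suffice: within a class, the agents' objectives must agree up to scale.

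Our lower bounds concern exact equilibria that are optimal after every history, and they use fines that can be exponentially large in $n$. They do not determine how much of the closure matters when rewards are bounded and a fixed loss is tolerated.
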